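\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\mc{\mathcal}
\def\ol{\overline}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\RL{\textbf{\texttt{Relay}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Avg}{Avg}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Distributed saddle point problems with randomly placed costs: when the diameter stops multiplying the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study saddle point problems $\min_x\max_y\frac1n\sum_i f_i(x,y)$ over a known, strongly connected directed network of diameter $D$, when an arbitrary collection of smooth costs is assigned to the nodes in uniformly random order. Only the average cost must be convex-concave. We count communication rounds and do not restrict message length. Methods that are optimal for worst-case assignments need about $D$ times the centralized number of iterations. We propose $\RL$, a first-order method that avoids this product. On tori of fixed dimension $d\ge3$, it solves every strongly convex-strongly concave problem with condition number $\kappa$ in $\wt{\mc O}((D+\kappa)\log\frac1\epsilon)$ rounds, with high probability. No quadratic structure is assumed, and the number of variables enters only through logarithms. Our general bound applies to every network. It also covers costs $G(x)+\ip{y}{\ol Px}-H(y)$ with $G$ convex, $H$ strongly convex, and $\ol P$ of full column rank. The bound improves when the local costs differ by quadratics. For ill-conditioned problems with many variables, on tori and undirected vertex-transitive graphs, the improved bound is optimal up to logarithmic factors among randomized algorithms with polynomially many oracle calls. For non-quadratic costs on low-dimensional networks, a polynomial gap remains.
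\end{abstract}

\section{Introduction}
Constrained optimization, robust regression, and policy evaluation can all be written as searches for a saddle point. When the data are held by $n$ nodes that talk only to their neighbors, the task becomes
\[
\mathbf P:\quad\min_{x\in\R^{p_x}}\max_{y\in\R^{p_y}}F(x,y):=\frac1n\sum_{i=1}^nf_i(x,y),
\]
where only node $i$ has access to $f_i$. Qureshi and Khan \cite{QK} studied the bilinear case
\begin{equation}\label{bil}
f_i(x,y)=g_i(x)+\ip{y}{P_ix}-h_i(y)
\end{equation}
over directed networks. Their convexity and rank assumptions concern only the averages $G,H,\ol P$ of the $g_i,h_i,P_i$. They showed that, for sufficiently ill-conditioned problems, the rate of their method GT-GDA does not depend on the network. That rate is polynomially slower than the best centralized rate.

Can the \emph{optimal} centralized rate be independent of the network? For worst-case data it cannot. An adversary puts two complementary halves of the problem at opposite ends of the network, and each iteration then costs a trip across it \cite{Scaman,Bez}. This construction requires control over where the costs are located. If the nodes draw their costs independently from one population, or if a data set is shuffled before it is distributed, all placements are equally likely, even though the costs may be very different from one another. In this paper, we show that a random placement changes the answer.

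\subsection{Related work}
In the centralized setting, linear convergence with a full-rank coupling and a merely convex $G$ is due to \cite{Du}. Accelerated methods and matching lower bounds appear in \cite{KGR,KB}. Over networks, the worst-case round complexity is of order $D\sqrt\kappa\log\frac1\epsilon$ for minimization \cite{Scaman} and $D\kappa\log\frac1\epsilon$ for saddle points \cite{Bez}.

The closest work exploits statistical similarity between the local costs \cite{Bez,Tian,Tak25}. It replaces the smoothness constant by the deviation of a single node from the average, but the diameter or the inverse square root of the spectral gap remains as a factor. Network independence is known for the noise term of stochastic methods \cite{Pu}. The works \cite{Vogels,Tak26} show that, for decentralized SGD, averaging over neighborhoods can matter more than the spectral gap. We pursue this intuition for exact linear convergence.

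Our algorithm uses several known ideas: weighted online-to-batch conversion \cite{Cutkosky}, optimistic updates \cite{RS}, interleaving to handle delays \cite{WO}, and nested variance reduction \cite{ZXG}. Optimism with several delayed anchors also appears in \cite{Esposito}. Reusing random samples after randomly rounding or perturbing an accurate result goes back to \cite{SZ} and was applied to variance reduction in \cite{JKSW}. Our lower bound uses the conditioning of Gaussian matrices on adaptive queries \cite{SAR} and is guided by the Fock space model of random matrices \cite{Voi}. Centralized lower bounds for randomized linear solvers are given in \cite{DEM,Shamir}.

\subsection{Main contributions}
All results assume a uniformly random placement, a known network, and unrestricted message length.

\textbf{Arbitrary smooth costs.} Theorem~\ref{th1} bounds the number of rounds on every strongly connected network in terms of its volume growth. On tori of dimension at least three, it replaces $D\kappa$ by $D+\kappa$, up to logarithmic factors. A proof through uniform concentration of Hessians would require special structure or lose a power of the number of variables. We lose only a power of its logarithm, and the local costs need not be convex-concave.

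\textbf{Sharper rates for quadratic differences.} Theorem~\ref{th2} improves the bound when each $f_i-F$ is quadratic, which allows arbitrary coupling matrices $P_i$. On tori, the polynomial network factor then disappears from the coupling term in dimension two, and from the terms for $G$ and $H$ in dimension four.

\textbf{Lower bounds without a span assumption.} Theorem~\ref{th3} shows that both thresholds are exact. It applies to randomized algorithms with a bounded number of oracle calls, when the number of variables is a sufficiently large polynomial in that bound and the other parameters.

\subsection{Notation and paper organization}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_{\mc U}$ for the orthogonal projection onto $\mc U$, and $p=p_x+p_y$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The directed distance from $i$ to $j$ is $\dist(i,j)$, and $D\ge2$ is its maximum. The average over a node set $S$ is $\Avg_S$, with $\Avg_\emptyset=0$. Dropping a node index means averaging over all nodes. For any sequence $z_1,z_2,\dots$, we put
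\[
A_t=\frac{t(t+1)}2,\qquad \ol z_t=\frac1{A_t}\sum_{s=1}^ts\,z_s .
\]
Section~\ref{s2} describes the algorithm and Section~\ref{s3} states the results. Section~\ref{s4} and the Appendix contain the proofs.

\section{Motivation and Algorithm Description}\label{s2}
\subsection{Some useful examples}
\textbf{Policy evaluation and weighted regression.} These problems have the form \eqref{bil} with quadratic $g_i,h_i$ \cite{QK}. If each node records a few independent transitions, its matrix $P_i$ has low rank and is far from $\ol P$. The nodes are not similar, but their order is random.

\textbf{Learning from shuffled data.} Smooth robust losses lead to non-quadratic costs, possibly with nonlinear coupling and far more variables than nodes. A neighborhood then need not approximate the global Hessian uniformly. Theorem~\ref{th1} is aimed at this case.

\subsection{Algorithm development and description}
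After a rescaling given in Section~\ref{s3}, Problem $\mathbf P$ asks for the zero $z^*\in\R^p$ of $\mc F=\nabla\phi+B$. Here $\phi$ is convex, $B$ is monotone, each local $\nabla\phi_i$ is $\ell$-Lipschitz with $\ell\ge1$, and each local $B_i$ is $b$-Lipschitz.

$\RL$ carries the iterate along a path. Small nearby sets of nodes estimate $\mc F$ quickly, and larger sets correct these estimates later. Because the iterate moves, it keeps meeting costs on which it does not yet depend. Such costs eventually run out. We therefore solve each proximal subproblem accurately and round the result. With high probability, the rounded point does not depend on the placement, so the same nodes can be used again.

\textbf{Outer loop.} Fix integers $N,\lambda$ and put $\rho=N^2/100$. An epoch starts at $w_0$. Its step $k\le N$ targets the unique solution $w_k^\sharp$ of
\begin{equation}\label{sub}
\nabla\psi(z)+M(z)+\rho(z-w_{k-1})=0,
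\end{equation}
where
\[
\psi_i(z)=A_k\phi_i\Big(\frac{A_{k-1}\ol w_{k-1}+kz}{A_k}\Big),\qquad M_i=kB_i.
\]
The function $\psi$ is convex and $M$ is monotone. Each $\nabla\psi_i$ is $2\ell$-Lipschitz and each $M_i$ is $Nb$-Lipschitz. We approximate $w_k^\sharp$ by $\lambda$ successive \emph{passes}.

\textbf{Route and samples.} Fix a shortest path $o_0,\dots,o_D$ of length $D$. For integers $r\ge1$ and $0\le s\le D-r$, define the cell
\[
\mc D(s,r)=\{i:\dist(o_s,i)+\dist(i,o_{s+r})\le3r\},
\]
and let $V(r)=\min_s|\mc D(s,r)|$. In an undirected network, this cell contains the ball of radius $r$ around $o_s$. The algorithm uses a positive function $\wt V\le V$, specified in the theorems. Put $J=\lfloor\log_2D\rfloor$, $T=2^J$, $\tau_0=0$, and $\tau_j=2^j$ for $j\ge1$. For $1\le j<J$, put
\[
r_j=\tau_j/2,\qquad m_j=\lfloor\wt V(r_j)/(6J\lambda)\rfloor .
\]
In each cell $\mc D(ar_j,r_j)$, with $a$ an integer, reserve $\lambda$ sets of $m_j$ nodes, one for each pass.

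All reserved sets can be chosen disjoint. Indeed, $i\in\mc D(s,r)$ implies $s-2r\le\dist(o_0,i)\le s+3r$. Each node thus lies in at most $6J$ of these cells, and Hall's theorem applies. The sets depend only on the network and the parameters.

Within a pass, for $1\le s\le T-\tau_j$, let $S_j(s)$ be that pass's set in $\mc D(ar_j,r_j)$, where $a=\lceil s/r_j\rceil$. For all other $s$, let $S_j(s)$ be the set of all nodes. The latter convention only simplifies notation.

\textbf{One pass.} Start from $z_0$ and put $z_s=z_0$ for $s\le0$. For $1\le t\le T$ and $j\ge0$, define
\begin{align*}
\wh z_t^j&=\frac1{A_t}\Big(\sum_{1\le s\le t-\tau_j}sz_s+\sum_{\max(0,t-\tau_j)<s\le t}sz_{s-\tau_j}\Big),\\
R_{i,t}^j&=t\big(\nabla\psi_i(\wh z_t^j)+M_i(z_{t-\tau_j})\big).
\end{align*}
Thus $\wh z_t^0=\ol z_t$, and $R_{i,t}^j$ is a forecast of $R_{i,t}^0$ that uses only the iterates up to $t-\tau_j$. Put $Y_t^0=0$ and, for $1\le j\le J$,
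\begin{align*}
X_t^j&=\Avg_{i\in S_j(t-\tau_j)}(R_{i,t}^j-R_{i,t}^{j+1}),\\
Y_t^j&=\Avg_{i\in S_j(t)}(R_{i,t}^0-R_{i,t}^{j+1}),\\
e_t^j&=Y_t^j-Y_t^{j-1}-X_t^j,
\end{align*}
with $e_t^j=0$ for $t\le0$. Let $K_j=\rho T^2/(4J\tau_j)$. Node $o_t$ obtains $z_t$ from the linear equation
\begin{multline}\label{upd}
\sum_{j=1}^J\big[K_j(z_t-z_{t-\tau_j})+X_t^j+e_{t-\tau_j}^j\big]\\
+R_t^J+t\rho(z_t-w_{k-1})=0
\end{multline}
and hands its history to the next node of the route. The pass returns $\ol z_T$.

\textbf{Timing.} We have $R_t^J=R_t^{J+1}=t(\nabla\psi+M)(z_0)$. One broadcast and one summation deliver this vector to $o_0$ within $2D$ rounds. No other average over all nodes is needed: $X_t^j=0$ for $t\le\tau_j$, and \eqref{upd} never uses $Y_t^j$ with $t>T-\tau_j$.

Each step then takes two rounds. At step $s$, the arguments of $Y_s^j$ and $X_{s+\tau_j}^j$ are known. They travel from $o_s$ through $o_{ar_j}$ to $S_j(s)$, and the answers travel through $o_{(a+1)r_j}$ to $o_{s+\tau_j}$. The trip takes at most $4r_j=2\tau_j$ rounds, so the answers arrive in time. A pass therefore costs at most $4D$ rounds and $\mc O(nD)$ oracle calls.

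\begin{algorithm}[h]
\caption{$\RL$}
\begin{algorithmic}[1]
\State $w_0\gets0$
\For{$\lceil\log_2(1/\epsilon)\rceil$ epochs}
\State $\delta\gets\dfrac{\rho\|\mc F(w_0)\|}{(\ell+b)(2\ell+Nb+\rho)N\sqrt p}$; exit if $\delta=0$
\For{$k=1,\dots,N$}
\State Run $\lambda$ successive passes from $w_{k-1}$, obtaining $z$
\State Draw a fresh uniform shift $\varsigma\in[0,1)^p$
\State $w_k\gets$ the point of $\delta(\mathbb Z^p+\varsigma)$ nearest to $z$
\EndFor
\State $w_0\gets\ol w_N$
\EndFor
\State Broadcast $w_0$
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{s3}
\begin{definition}[Model]
A fixed collection of $n$ costs is assigned to the nodes by a uniformly random bijection. The network and the constants below are known. In each round, a node computes in exact arithmetic, queries its own cost at any points, and sends arbitrary messages to its out-neighbors. An oracle call returns $f_i$ and $\nabla f_i$. For \eqref{bil}, it also returns $\nabla g_i(x)$, $\nabla h_i(y)$, $P_ix$, and $P_i^\top y$.
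\end{definition}
Independent and identically distributed costs fit this model after conditioning on the unordered collection.

\begin{definition}[Network factors]
Let
\begin{gather*}
\Lambda_1=\max\Big\{1,\max_{1\le r\le D}\frac r{V(r)^{1/2}}\Big\},\\
\Lambda_2=\max\Big\{1,\max_{1\le r\le D}\frac r{V(r)^{1/4}}\Big\},
\end{gather*}
and, for real $r>0$, let $Z(r)=\max_j\sum_ie^{-\dist(i,j)/r}$.
\end{definition}
We work under either of the following assumptions.

\begin{assump}[Bilinear coupling]\label{a1}
The costs have the form \eqref{bil}. Each $\nabla g_i$ is $L_x$-Lipschitz, each $\nabla h_i$ is $L_y$-Lipschitz, and $\|P_i\|\le\sigma_M$. The averages $G$ and $H$ are strongly convex with moduli $\mu_x\ge0$ and $\mu>0$, and $\|\ol Px\|\ge\sigma_m\|x\|$ for all $x$. Finally, $\nu:=\mu_x+\sigma_m^2/L_y>0$.
\end{assump}
The class of \cite{QK} is the case $\mu_x=0$. We use the variable $z=(z_1,z_2)=(\sqrt\nu x,\sqrt\mu y)$ and set
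\begin{gather*}
\phi_i(z)=g_i(x)+h_i(y),\qquad B_i(z)=\frac{(P_i^\top z_2,-P_iz_1)}{\sqrt{\nu\mu}},\\
\ell=\max\{L_x/\nu,L_y/\mu\},\qquad b=\sigma_M/\sqrt{\nu\mu}.
\end{gather*}
The optimal centralized complexity is of order $(b+\sqrt\ell)\log\frac1\epsilon$ \cite{KB}.

\begin{assump}[General coupling]\label{a2}
Each $\nabla f_i$ is $L$-Lipschitz. The average $F$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
\end{assump}
Here we use $z=\sqrt\mu(x,y)$, $\phi_i(z)=\|z\|^2/2$, and $B_i(z)=(\nabla_{z_1}f_i,-\nabla_{z_2}f_i)-z$. Thus $\ell=1$ and $b=1+\kappa$, where $\kappa=L/\mu$.

In both cases, $z$ is an \emph{$\epsilon$-solution} if $\|z-z^*\|\le\epsilon\|z^*\|$.

\subsection{Convergence results for $\RL$}
For $\epsilon,\eta\in(0,1)$, let $\wt\Lambda_1,\wt\Lambda_2$ be the network factors with $\wt V$ in place of $V$. With sufficiently large constants, choose
\begin{equation}\label{par}
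\begin{aligned}
\lambda&=\big\lceil C\log\big(np(\ell+b)\log(3/\epsilon)/\eta\big)\big\rceil,\\
N&=\big\lceil C\lambda^3(\wt\Lambda_1b+\wt\Lambda_2\sqrt\ell)/D\big\rceil .
\end{aligned}
\end{equation}
The notation $\wt{\mc O}$ hides a factor $\lambda^4$.

\begin{theorem}[Arbitrary smooth costs]\label{th1}
Let Assumption~\ref{a1} or~\ref{a2} hold, and take $\wt V(r)=\min\{V(r),n^{2/3}r/D\}$. With probability at least $1-\eta$ over the placement and the shifts, $\RL$ gives every node an $\epsilon$-solution in
\[
\wt{\mc O}\Big(\Big[D+\Big(\Lambda_1+\frac D{n^{1/3}}\Big)b+\Big(\Lambda_2+\frac D{n^{1/6}}\Big)\sqrt\ell\Big]\log\frac2\epsilon\Big)
\]
rounds.
\end{theorem}

\begin{theorem}[Quadratic differences]\label{th2}
Suppose in addition that each $f_i-F$ is a polynomial of degree at most two, and take $\wt V=V$. Then the same guarantee holds in
\[
\wt{\mc O}\Big(\big[D+\Lambda_1b+\Lambda_2\sqrt\ell\big]\log\frac2\epsilon\Big)
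\]
rounds.
\end{theorem}

By a $d$-dimensional torus we mean $\mathbb Z_k^d$, with $n=k^d$ and an edge in each positive coordinate direction, with or without the reverse edges. For tori, constants may depend on $d$. Write $[t]_+=\max\{t,0\}$.

\begin{cor}[Network independence]\label{c1}
On a $d$-dimensional torus, the coefficients of $b$ and $\sqrt\ell$ are at most of the following orders:
\[
\begin{array}{l|cc}
&b&\sqrt\ell\\\hline
\text{Theorem~\ref{th1}}&n^{[1/d-1/3]_+}&n^{[1/d-1/6]_+}\\
\text{Theorem~\ref{th2}}&n^{[1/d-1/2]_+}&n^{[1/d-1/4]_+}
\end{array}
\]
In particular, under Assumption~\ref{a2} and for $d\ge3$, $\RL$ needs $\wt{\mc O}((D+\kappa)\log\frac2\epsilon)$ rounds.
\end{cor}

\begin{rmk}[Comparison]
A method that sums over the network at every iteration has both coefficients of order $n^{1/d}$. Every entry in the table is polynomially smaller.
\end{rmk}

\subsection{Lower bounds}
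\begin{theorem}\label{th3}
Fix a network and constants with $L_x\ge2\mu_x$, $L_y\ge2\mu$, and $\sigma_M\ge2\sigma_m$. Let $r>0$ satisfy $56Z(r)\le n$ and
\[
\mc N(r):=\max\{bZ(r)^{-1/2},\sqrt\ell\,Z(r)^{-1/4}\}\ge C.
\]
Let $\epsilon\le10^{-5}$, $Q\ge1$, and $(p_x,p_y)=(q,2q)$ with $q\ge(Qn(\ell+b)/\epsilon)^C$. Consider any randomized algorithm that makes at most $Q$ oracle calls in total and runs for at most
\[
c\,r\,\mc N(r)\log(1/\epsilon)
\]
rounds, and fix its output node. There are quadratic costs satisfying Assumption~\ref{a1} for which, under random placement, the output is an $\epsilon$-solution with probability less than $1/4$.
\end{theorem}

\begin{cor}[Optimality]\label{c2}
Consider a large torus, or a large undirected network in which balls of equal radius have sizes within a constant factor. If $\ell,b\ge C\sqrt n$, then Theorem~\ref{th2} is optimal up to logarithmic factors in the setting of Theorem~\ref{th3}. On large tori with $d\ge3$, the same holds for the bound $\wt{\mc O}((D+\kappa)\log\frac2\epsilon)$ whenever $\kappa\ge D$.
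\end{cor}

\begin{rmk}[Scope]
The logarithmic factors in Corollary~\ref{c2} include powers of $\log(1/\epsilon)$, through $\log q$. The lower bound for the $\sqrt\ell$ term uses nonconvex local functions, as Assumption~\ref{a1} permits. Theorem~\ref{th3} does not cover methods that read and transmit whole matrices, as GT-GDA does, since this takes more than $Q$ oracle calls.
\end{rmk}

\section{Convergence analysis}\label{s4}
\subsection{Convergence of $\RL$}
We measure progress by the gap
\[
\Gamma(z,u)=\phi(z)-\phi(u)+\ip{B(u)}{z-u}.
\]
The first lemma is proved in Appendix~\ref{app1}.

\begin{lem}\label{grow}
Under Assumption~\ref{a1} or~\ref{a2}, $\mc F$ has a zero $z^*$. For every $z$, there is a $u$ such that
\[
2\Gamma(z,u)\ge\max\{\|z-z^*\|^2,\|u-z^*\|^2\}.
\]
Moreover, $\|\mc F(z)\|/(\ell+b)\le\|z-z^*\|\le4\|\mc F(z)\|$.
\end{lem}

\begin{lem}[cf.~\cite{Cutkosky}]\label{avg}
For any convex differentiable $\phi$, monotone $B$, and points $u,z_1,\dots,z_k$,
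\[
A_k\Gamma(\ol z_k,u)\le\sum_{t=1}^kt\ip{\nabla\phi(\ol z_t)+B(z_t)}{z_t-u}.
\]
\end{lem}
\begin{proof}
Convexity and $A_t\ol z_t-A_{t-1}\ol z_{t-1}=tz_t$ give
\[
A_t\phi(\ol z_t)-A_{t-1}\phi(\ol z_{t-1})-t\phi(u)\le t\ip{\nabla\phi(\ol z_t)}{z_t-u}.
\]
Add $t\ip{B(u)}{z_t-u}\le t\ip{B(z_t)}{z_t-u}$ and sum over $t$.
\end{proof}

Now fix a subproblem \eqref{sub} whose data $k,w_{k-1},\ol w_{k-1}$ do not depend on the placement, and consider one of its passes. For a sequence $W$, write $\mn W^2=\E\sum_{t=1}^T\|W_t\|^2$. Put $\Delta_t^j=z_t-z_{t-\tau_j}$, which vanishes for $t\le0$. Since $t^2/A_t\le2$, every cost satisfies
\begin{equation}\label{lip}
\|R_{i,t}^0-R_{i,t}^j\|\le a_t^j:=4\ell\!\!\sum_{t-\tau_j<s\le t}\!\!\|\Delta_s^j\|+TNb\|\Delta_t^j\|.
\end{equation}
The triangle inequality gives
\begin{equation}\label{beta}
\mn{a^j}\le\beta_j\mn{\Delta^j},\qquad\beta_j:=4\ell\tau_j+TNb.
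\end{equation}
Define the sampling errors
\[
\xi_t^j=X_t^j-(R_t^j-R_t^{j+1}),\quad\chi_t^j=Y_t^j-(R_t^0-R_t^{j+1}).
\]
Then $e^j=\chi^j-\chi^{j-1}-\xi^j$, $\xi^J=\chi^J=0$, and $\mn{\chi^0}\le\mn{a^1}$. Set $\sigma_0=1$, $\sigma_J=0$, and $\sigma_j=10\lambda^2\wt V(r_j)^{-1/2}$ otherwise. We need the following bounds for $1\le j<J$:
\begin{equation}\label{S}
\mn{\xi^j}\le\sigma_j(\mn{a^j}+\mn{a^{j+1}}),\quad\mn{\chi^j}\le\sigma_j\mn{a^{j+1}}.
\end{equation}

\begin{lem}[Sampling]\label{samp}
In the setting of Theorem~\ref{th1}, \eqref{S} holds in every pass, with the expectation taken over the placement. In the setting of Theorem~\ref{th2}, with probability at least $1-\eta/2$ the placement is such that \eqref{S} holds without expectation, for all subproblems and passes.
\end{lem}
\begin{proof}
Recall that $J\le\lambda$. If $m_j=0$, then $\sigma_j\ge1$ and \eqref{lip} suffices. Otherwise, $m_j\ge\wt V(r_j)/(12\lambda^2)$. Averages over all nodes have no error, so consider a reserved set $S$ in $\mc D(ar_j,r_j)$.

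\emph{Arbitrary costs.} The queries to $S$ are issued at steps in $((a-1)r_j,ar_j]$. Its answers are first used after step $(a+1)r_j$. Sums over all nodes are invariant under permutations. Hence the query points are determined by the costs on a fixed set $U$ disjoint from $S$: the union of the sets of earlier passes and the sets whose answers are used by step $ar_j$. The size of $U$ is at most the total number of reserved nodes,
\[
|U|\le\sum_j\frac D{r_j}\lambda m_j\le\frac{n^{2/3}}6.
\]
Condition on the costs placed on $U$. A query now associates a fixed vector with each of the $n$ costs. Let $a_*$ be the largest norm of these vectors. The set $S$ is a uniform sample, without replacement, of the remaining costs. Its average has variance at most $a_*^2/m_j$. Its mean differs from the global average by at most
\[
2a_*|U|/n\le a_*n^{-1/3}\le a_*\wt V(r_j)^{-1/2}.
\]
The conditional mean squared error is thus at most $\sigma_j^2a_*^2$. By \eqref{lip}, we have the pointwise bounds $a_*\le a_t^j+a_t^{j+1}$ for $X_t^j$ and $a_*\le a_t^{j+1}$ for $Y_t^j$. Taking expectations and summing gives \eqref{S}.

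\emph{Quadratic differences.} We use the matrix Hoeffding inequality for sampling without replacement \cite{AW,GN}. If $n$ matrices of size $p\times p$ have norms at most $1$ and sum to zero, then the average of a uniform $m$-subset has norm at most $\sqrt{2\lambda/m}$, except with probability $2pe^{-\lambda}$. Apply this to the linear parts of the affine maps $(\nabla\phi_i-\nabla\phi)/(2\ell)$ and $(B_i-B)/(2b)$. There are at most $n$ nonempty reserved sets, so the total failure probability is at most $4npe^{-\lambda}\le\eta/2$. Outside this event, $\Avg_S\nabla\phi_i-\nabla\phi$ is $\sigma_j\ell$-Lipschitz and $\Avg_SB_i-B$ is $\sigma_jb$-Lipschitz. The calculation in \eqref{lip}, applied to these differences, gives \eqref{S}.
\end{proof}

\begin{lem}[One pass]\label{pass}
If \eqref{S} holds, then
\[
\E\|\ol z_T-w_k^\sharp\|^2\le\tfrac14\E\|z_0-w_k^\sharp\|^2.
\]
\end{lem}
\begin{proof}
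Put $u=w_k^\sharp$, $c_t^j=z_{t-\tau_j}-e_{t-\tau_j}^j/K_j$, and $d_t^j=z_t-c_t^j$. The definitions telescope to $\sum_j(X_t^j+e_t^j)=Y_t^J=R_t^0-R_t^J$. Therefore \eqref{upd} gives
\[
R_t^0+t\rho(z_t-w_{k-1})=\sum_jK_j(c_t^j-c_{t+\tau_j}^j).
\]
Take the inner product with $z_t-u$ and sum over $t$.

On the left, apply Lemma~\ref{avg} to $(\psi,M)$. Convexity of $\psi$ and equation \eqref{sub} at $u$ show that the sum is at least
\[
\rho\sum_tt\|z_t-u\|^2\ge\rho A_T\|\ol z_T-u\|^2.
\]
On the right, $z_t-c_{t+\tau_j}^j=e_t^j/K_j$, so
\begin{multline*}
2\ip{c_t^j-c_{t+\tau_j}^j}{z_t-u}=\|c_t^j-u\|^2-\|c_{t+\tau_j}^j-u\|^2\\
+\|e_t^j\|^2/K_j^2-\|d_t^j\|^2.
\end{multline*}
We have $c_t^j=z_0$ for $t\le\tau_j$ and $\sum_jK_j\tau_j=\rho T^2/4$. Consequently,
\begin{equation}\label{energy}
\rho A_T\E\|\ol z_T-u\|^2\le\frac{\rho T^2}8\E\|z_0-u\|^2+\frac{\mathsf E^2-\mathsf D^2}2,
\end{equation}
where $\mathsf E^2=\sum_j\mn{e^j}^2/K_j$ and $\mathsf D^2=\sum_jK_j\mn{d^j}^2$. Since $A_T\ge T^2/2$, it remains to prove $\mathsf E\le\mathsf D$.

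For $0\le j<J$, we have $\sigma_j\tau_{j+1}\le40\lambda^2\wt\Lambda_1$ and $\sigma_j\tau_{j+1}^2\le160\lambda^2\wt\Lambda_2^2$. As $T>D/2$, the choice \eqref{par} ensures
\[
N^2T^2\ge2400J\sigma_j(4\ell\tau_{j+1}^2+NTb\tau_{j+1}).
\]
This says that $\sigma_j\beta_{j+1}\le K_{j+1}/6$. By \eqref{beta} and \eqref{S},
\[
\mn{e^j}\le(\sigma_{j-1}+\sigma_j)\beta_j\mn{\Delta^j}+2\sigma_j\beta_{j+1}\mn{\Delta^{j+1}}.
\]
Using $\beta_j\le\beta_{j+1}$ and $K_{j+1}=K_j/2$, we obtain
\[
K_j^{-1/2}\mn{e^j}\le\tfrac14K_j^{1/2}\mn{\Delta^j}+\tfrac14K_{j+1}^{1/2}\mn{\Delta^{j+1}},
\]
where the last term is absent for $j=J$. Hence $\mathsf E\le\frac12(\sum_jK_j\mn{\Delta^j}^2)^{1/2}$. Finally, $\Delta_t^j=d_t^j-e_{t-\tau_j}^j/K_j$ gives $\mathsf E\le(\mathsf D+\mathsf E)/2$, as required.
\end{proof}

The \emph{ideal run} is the outer loop with the same shifts in which the exact solution $w_k^\sharp$ is rounded at each step. It does not depend on the placement.

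\begin{lem}[Ideal epoch]\label{ideal}
In an epoch of the ideal run, let $\Omega=\|w_0-z^*\|$. Then $\|w_k^\sharp-w_{k-1}\|\le7\Omega$ for all $k$, and $\|\ol w_N-z^*\|\le\Omega/2$.
\end{lem}
\begin{proof}
Rounding moves a point by at most $\delta\sqrt p\le\Omega$. By the choice of $\delta$ and Lemma~\ref{grow}, the left side of \eqref{sub} at $w_k$ has norm at most $\rho\Omega/N$. Lemma~\ref{avg} then gives, for all $u$ and $k\le N$,
\begin{multline*}
A_k\Gamma(\ol w_k,u)\le\frac\rho2\big(\|w_0-u\|^2-\|w_k-u\|^2\big)\\
+\frac{\rho\Omega}N\sum_{s=1}^k\|w_s-u\|.
\end{multline*}
For $u=z^*$, the left side is nonnegative. Thus $\Omega_*=\max_k\|w_k-z^*\|$ satisfies $\Omega_*^2\le\Omega^2+2\Omega\Omega_*$. This gives $\Omega_*\le3\Omega$ and the first claim.

Now take $k=N$ and the point $u$ of Lemma~\ref{grow} for $z=\ol w_N$. Let $\Theta$ be the maximum appearing in that lemma. Since $\rho/A_N\le1/50$, we get $\Theta/2\le(4.5\Omega^2+1.5\Theta)/50$. Hence $\Theta\le\Omega^2/4$.
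\end{proof}

\subsubsection{Proof of Theorems~\ref{th1} and~\ref{th2}}
For Theorem~\ref{th2}, first fix a placement as in Lemma~\ref{samp}. Consider one step of the ideal run and condition on the earlier shifts. Its subproblem is then fixed. Let $z$ be the result of running the $\lambda$ passes on this subproblem. Lemmas~\ref{grow} and \ref{samp}--\ref{ideal} give
\[
\E\|z-w_k^\sharp\|\le28\cdot2^{-\lambda}\|\mc F(w_0)\|.
\]
The next shift is independent of both points. It rounds them differently with probability at most
\[
\frac{\sqrt p\,\E\|z-w_k^\sharp\|}\delta\le Cp(\ell+b)^2N2^{-\lambda}.
\]
There are at most $N\lceil\log_2(1/\epsilon)\rceil$ steps, and $N\le C\lambda^3(\ell+b)$ because $\wt\Lambda_1,\wt\Lambda_2\le D$. By \eqref{par}, the probabilities sum to at most $\eta/2$. If none of these events occurs, induction shows that the actual run equals the ideal run. Its output is an $\epsilon$-solution by Lemma~\ref{ideal}.

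An epoch takes
\[
\mc O(N\lambda D)=\mc O\big(\lambda^4(D+\wt\Lambda_1b+\wt\Lambda_2\sqrt\ell)\big)
\]
rounds, which proves Theorem~\ref{th2}. For Theorem~\ref{th1}, note that $\wt\Lambda_1\le\max\{\Lambda_1,Dn^{-1/3}\}$ and $\wt\Lambda_2\le\max\{\Lambda_2,Dn^{-1/6}\}$.\qed

\subsection{The lower bound}
Notation introduced for the algorithm is not used in this subsection. Let $W_1,\dots,W_m$ be independent GOE matrices, that is, copies of $(X+X^\top)/\sqrt{2q}$ for a standard Gaussian $q\times q$ matrix $X$. Then $\ol W=m^{-1/2}\sum_aW_a$ is also GOE. Fix a unit vector $v_0$ and define
\[
v_{-1}=0,\qquad v_{k+1}=\ol Wv_k-v_{k-1}.
\]
For an integer $k_1$, let $\mc G$ be the event that $\|\ol W\|\le2+k_1^{-2}$ and $\|W_a\|\le3$ for all $a$. The next lemma, proved in Appendix~\ref{app2}, says that finding $v_{k+1}$ requires multiplying $v_k$ by most of the matrices.

\begin{lem}\label{goe}
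A deterministic procedure makes at most $2Q$ adaptive products with the $W_a$ and then names a subspace $\mc U$ of dimension at most $2Q$. Let $\mc A_a$ be the span of the vectors it multiplies by $W_a$. If $0<\gamma<1$ and $q\ge(2Qmk_1/\gamma)^C$, there are random orthonormal vectors $u_0,\dots,u_{k_1}$ such that
\begin{equation}\label{step}
\|\Pi_{\mc U}u_{k+1}\|^2\le\frac1m\sum_a\|\Pi_{\mc A_a}u_k\|^2\quad(k<k_1).
\end{equation}
With probability at least $1-\gamma$, the event $\mc G$ holds and $\|u_k-v_k\|\le\gamma$ for all $k\le k_1$.
\end{lem}

Put $m=\lceil e^4Z(r)\rceil\le56Z(r)\le n$. Give each type $a\le m$ to $\lfloor n/m\rfloor$ nodes, in any fixed way, and leave the other nodes untyped. Suppose that an oracle call at a node of type $a$ is determined by two products with $W_a$, and that untyped nodes hold no random data.

\begin{lem}\label{cone}
Consider a deterministic algorithm with at most $Q$ calls. Let $\mc U$, of dimension at most $2Q$, be computed by one node at round $t$. Under the condition on $q$ in Lemma~\ref{goe}, for all $k\le k_1$,
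\[
\E\min\{1,\|\Pi_{\mc U}v_k\|^2\}\le e^{t/r-4k}+5k\gamma .
\]
\end{lem}
\begin{proof}
Let $\mc X$ be a finite set of pairs $(j,s)$, each consisting of a node and a round $s\ge0$. Its \emph{past} consists of the calls made by any node $i$ in rounds up to $s-\dist(i,j)$, for some $(j,s)\in\mc X$. These calls depend only on earlier answers in the same past, so they form a procedure as in Lemma~\ref{goe}.

Let $\Psi_k(\mc X)$ be the supremum of $\E\min\{1,\|\Pi_{\mc U}v_k\|^2\}$ over subspaces of dimension at most $2Q$ determined by this past. Set $\Psi_k(\emptyset)=0$. Let $\mc X_a$ consist of the pairs $(i,s-\dist(i,j))$ with $(j,s)\in\mc X$, $i$ of type $a$, and $s\ge\dist(i,j)$.

Every type-$a$ call in the past of $\mc X$ is in the past of $\mc X_a$. Thus $\mc A_a$ is determined by the past of $\mc X_a$, and it is zero if $\mc X_a=\emptyset$. On the event of Lemma~\ref{goe}, exchanging $u_k$ and $v_k$ changes each truncated squared projection by at most $2\gamma$. Therefore \eqref{step} gives
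\[
\Psi_{k+1}(\mc X)\le\frac1m\sum_a\Psi_k(\mc X_a)+5\gamma .
\]
The weight $\pi(\mc X)=\sum_{(j,s)\in\mc X}e^{s/r}$ satisfies $\Psi_0\le\pi$ and $\sum_a\pi(\mc X_a)\le Z(r)\pi(\mc X)$. By induction, $\Psi_k(\mc X)\le e^{-4k}\pi(\mc X)+5k\gamma$. Take $\mc X$ to be a single pair.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th3}}
\emph{The instances.} The quantity $\mc N(r)$ is attained by one of the three ratios $L_x/\nu$, $L_y/\mu$, and $\sigma_M/\sqrt{\nu\mu}$. Let $L_0$ be the numerator of that ratio. Put $E_i=L_0W_a/12$ at nodes of type $a$, and $E_i=0$ at untyped nodes. The average of the $E_i$ is $s\ol W$, where
\[
\frac{L_0}{24\sqrt m}\le s\le\frac{L_0}{12\sqrt m}.
\]
Write $y=(y_1,y_2)\in\R^q\times\R^q$. Start from
\[
g_i=\tfrac{\mu_x}2\|x\|^2,\quad h_i=\tfrac\mu2\|y_1\|^2+\tfrac{L_y}2\|y_2\|^2,
\]
and $P_ix=(0,\sigma_mx)$. In the three cases, respectively, make the following change.
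\begin{enumerate}
\item Add $\frac12x^\top((2s+\nu)I-E_i)x-\ip{v_0}x$ to $g_i$. Put $\theta=2\nu/s$ and $\zeta=2+\theta$.
\item Add $\frac12y_1^\top((2s+\mu)I-E_i)y_1-\ip{v_0}{y_1}$ to $h_i$. Put $\theta=2\mu/s$ and $\zeta=2+\theta$.
\item Add $-\ip{v_0}x$ to $g_i$ and let $P_ix=(E_ix,\sigma_mx)$. Put $\theta=\sqrt{\nu\mu}/s$ and $\zeta=\mathrm i\theta$, where $\mathrm i^2=-1$.
\end{enumerate}
Since $\mc N(r)\ge C$, we have $\theta\le1$. Write $\zeta=\omega+1/\omega$ with $|\omega|=e^{-\alpha}<1$. Then $2\cosh\alpha=2+\theta$ in cases 1 and 2, and $2\sinh\alpha=\theta$ in case 3. In all cases, $\alpha^2\le\theta\le1$ and
\[
c\,\mc N(r)\le1/\alpha\le C(\ell+b).
\]
Set
\[
k_0=\Big\lfloor\frac1\alpha\log\frac1{12\epsilon}\Big\rfloor,\qquad k_1=\Big\lceil\frac1\alpha\log\frac{100}{\alpha^2\epsilon}\Big\rceil,
\]
and $\gamma=\epsilon^2/(1000k_1^2)$. The assumed bound on $q$ allows us to use Lemmas~\ref{goe} and~\ref{cone}. Also, $k_0\ge\max\{9,\frac1{2\alpha}\log\frac1\epsilon\}$. It suffices to rule out algorithms with $t\le rk_0$ rounds.

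On $\mc G$, we have $\|\ol W\|\le2+\theta/4$, so the quadratics added in cases 1 and 2 are convex on average. Their Hessians have norm at most $3s+L_0/4\le L_0/2$. In case 3, $\|P_i\|\le\sigma_M/4+\sigma_m\le\sigma_M$. Thus Assumption~\ref{a1} holds on $\mc G$. On this event, we also have $\|(\zeta I-\ol W)^{-1}\|\le2/\alpha^2$.

Let $\varrho=(\zeta I-\ol W)^{-1}v_0$. The optimality conditions give, in the three cases,
\[
\varrho=sx^*,\qquad\varrho=sy_1^*,\qquad\varrho=-s\big(y_1^*+\mathrm i\sqrt{\nu/\mu}\,x^*\big).
\]
They also give $y_1^*=0$ in case 1, $x^*=0$ in case 2, and always $\mu\|y_2^*\|^2\le\nu\|x^*\|^2$. Applying the same formula to the output defines a vector $\wh\varrho$. For an $\epsilon$-solution, $\|\wh\varrho-\varrho\|\le\sqrt2\epsilon\|\varrho\|$.

\emph{The output must find a late $v_k$.} Fix the placement and the algorithm's random choices, and stop it after $Q$ calls on every input. Let $\mc U$ be the span of the real and imaginary parts of $\wh\varrho$. Apply Lemma~\ref{goe} to the whole algorithm, and let $\mc H$ be its event of probability at least $1-\gamma$. The recurrence for $v_k$ gives
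\[
\varrho-\sum_{k<k_1}\omega^{k+1}v_k=\omega^{k_1}(\zeta I-\ol W)^{-1}(v_{k_1}-\omega v_{k_1-1}).
\]
Put $\varrho'=\sum_{k<k_1}\omega^{k+1}u_k$, so that $\|\varrho'\|\ge1/e$. On $\mc H$,
\[
\|\varrho-\varrho'\|\le8\alpha^{-2}e^{-\alpha k_1}+k_1\gamma\le\epsilon\|\varrho'\|.
\]
Success on $\mc H$ therefore implies $\|\wh\varrho-\varrho'\|\le3\epsilon\|\varrho'\|$ and $\|\wh\varrho\|\le2\|\varrho'\|$.

Let $\Pi$ project onto the span of $u_{k_0},\dots,u_{k_1-1}$, and put
\[
\Sigma=\sum_{k_0\le k<k_1}\|\Pi_{\mc U}u_k\|^2.
\]
Then $\|\Pi\wh\varrho\|\le\sqrt\Sigma\|\wh\varrho\|$. Since $k_1-k_0\ge1/\alpha$, a geometric sum gives $\|\Pi\varrho'\|\ge\frac12e^{-\alpha k_0}\|\varrho'\|$. Success on $\mc H$ thus implies $\frac12e^{-\alpha k_0}\le2\sqrt\Sigma+3\epsilon$. As $e^{-\alpha k_0}\ge12\epsilon$, this forces
\[
\Sigma\ge e^{-2\alpha k_0}/64\ge\max\{e^{-2k_0}/64,\epsilon^2\}.
\]
On the other hand, Lemma~\ref{cone} and $t\le rk_0$ give
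\[
\E[\Sigma\mathbf 1_{\mc H}]\le2e^{-3k_0}+7k_1^2\gamma.
\]
By Markov's inequality, success and $\mc G$ occur together with probability at most $128e^{-k_0}+0.007+\gamma<0.03$.

This holds for every placement and every choice of the algorithm's randomness. Average over both. Since $\Pr(\mc G)\ge0.99$, some tuple of matrices in $\mc G$ has success probability less than $1/4$.\qed

\subsection{Proofs of the corollaries}
\emph{Corollary~\ref{c1}.} On a torus, choose a route that cycles through the coordinate directions. The cell $\mc D(s,r)$ contains the box between $o_s$ and $o_{s+r}$, so $V(r)\ge(r/d)^d$. Substitute this and $D=\Theta(n^{1/d})$ into the theorems. Under Assumption~\ref{a2}, the $\sqrt\ell$ term is $\mc O(D)$.\qed

\emph{Corollary~\ref{c2}.} The condition $\ell,b\ge C\sqrt n$ ensures that $\mc N(r)$ is large for every $r$, and that $D\le\Lambda_1b$.

On a torus, $Z(r)\le(1+2r)^d$. Theorem~\ref{th3} with $r=1$ and with $r=cn^{1/d}$ gives the second row of the table. For the claim about $\kappa$, take $r=1$, $\mu_x=\mu$, $\sigma_m=0$, $L_x=L_y=2\mu$, and $\sigma_M=L/2$. These instances satisfy Assumption~\ref{a2} and require $\Omega(\kappa\log\frac1\epsilon)$ rounds.

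In the undirected case, let $n(r)$ be the largest size of a ball of radius $r$. Then $V(r)=\Omega(n(r))$ and $Z(r/\log n)\le2n(r)$. Whenever $n(r)\le n/112$, Theorem~\ref{th3} at scale $r/\log n$ gives the lower bound
\[
\frac{c\,r}{\log n}\Big(\frac b{n(r)^{1/2}}+\frac{\sqrt\ell}{n(r)^{1/4}}\Big)\log\frac1\epsilon .
\]
The choice $r=1/2$ accounts for the constant $1$ in the network factors. Let $r_*$ be the first integer with $n(r_*)>n/112$. Packing disjoint balls along a shortest path gives $D=\mc O(r_*)$. Hence the choice $r=r_*-1/2$ accounts for all remaining scales, up to a constant.\qed

\section{Conclusion}
When smooth costs are placed at random on a known network with enough volume growth, the diameter enters the round complexity of saddle point problems additively, up to logarithmic factors. This requires neither quadratic structure nor convexity of the local costs. For ill-conditioned problems with quadratic differences, we determined the dependence on the network for tori and undirected vertex-transitive graphs, again up to logarithmic factors.

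We do not know whether the terms $Dn^{-1/3}$ and $Dn^{-1/6}$ in Theorem~\ref{th1} are necessary. They come from the bias of sampling without replacement at adaptively chosen points. On tori, they leave a polynomial gap for $d\le2$ in the coefficient of $b$, and for $d\le5$ in the coefficient of $\sqrt\ell$. Bandwidth limits and unknown networks are not addressed.

\appendix
\subsection{Proof of Lemma~\ref{grow}}\label{app1}
Under Assumption~\ref{a2}, $\mc F$ is continuous and strongly monotone, so it has a zero. Moreover, $\Gamma(z,z^*)=\|z-z^*\|^2/2$, and we take $u=z^*$.

Under Assumption~\ref{a1}, the conjugate $H^*$ is $1/L_y$-strongly convex. Hence $G(x)+H^*(\ol Px)$ is $\nu$-strongly convex. Its minimizer $x^*$ and $y^*=\nabla H^*(\ol Px^*)$ form a saddle point. If $z$ and $u$ correspond to $(x,y)$ and $(x',y')$, then $\Gamma(z,u)=F(x,y')-F(x',y)$. Choose $x'=x^*$ and $y'=y^*+\ol P(x-x^*)/L_y$. Smoothness of $H$ gives
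\[
F(x,y')\ge F(x,y^*)+\frac{\|\ol P(x-x^*)\|^2}{2L_y}.
\]
The convexity assumptions now yield
\[
2\Gamma(z,u)\ge\mu_x\|x-x^*\|^2+\frac{\|\ol P(x-x^*)\|^2}{L_y}+\mu\|y-y^*\|^2.
\]
The right side is at least $\|z-z^*\|^2$. Since $\mu\le L_y$, it is also at least $\mu\|y'-y^*\|^2=\|u-z^*\|^2$.

For the last claim, the lower bound is Lipschitz continuity of $\mc F$. For the upper bound, let $\Theta$ be the maximum in the lemma. Convexity and monotonicity give
\[
\Theta/2\le\Gamma(z,u)\le\ip{\mc F(z)}{z-u}\le2\|\mc F(z)\|\sqrt\Theta,
\]
so $\sqrt\Theta\le4\|\mc F(z)\|$.\qed

\subsection{Proof of Lemma~\ref{goe}}\label{app2}
\emph{Recording the products.} Maintain a subspace $\mc E$, initially spanned by $v_0$, and the current query spans $\mc Q_a\subseteq\mc E$. Before a product $W_ax$, add $x$ to $\mc E$. By linearity, we may replace $x$ by its normalized component $w$ orthogonal to $\mc Q_a$, and skip the product if that component is zero.

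Conditionally on earlier answers, the compression of $W_a$ to $\mc Q_a^\perp$ is distributed as the compression of a fresh GOE matrix. This follows by induction from orthogonal invariance and independence of the entries; see \cite{SAR}. Hence $\Pi_{\mc Q_a^\perp}W_aw$ is a centered Gaussian vector with covariance $(\Pi_{\mc Q_a^\perp}+ww^\top)/q$. Let $t$ be its normalized component orthogonal to $\mc E$, and write
\[
\Pi_{\mc Q_a^\perp}W_aw=t+\varepsilon .
\]
Then add $w$ to $\mc Q_a$ and $t$ to $\mc E$.

Throughout the construction, $\dim\mc E$ and the number of products will be at most $q_0=C(Q+mk_1)<q$. The component of the Gaussian vector in $\mc E$ has mean squared norm at most $(q_0+1)/q$. The squared norm of its other component is $1/q$ times a chi-squared variable with $q-\dim\mc E$ degrees of freedom. Using $|a-1|\le|a^2-1|$ for $a\ge0$, we get $\E\|\varepsilon\|^2\le(2q_0+3)/q$.

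Let $(w_j,t_j,\varepsilon_j)$ be the successive triples for $W_a$, and put $T_a=\sum_jt_jw_j^\top$. The vectors $t$, over all types, are orthonormal and orthogonal to $v_0$. For $i<j$, symmetry gives $\ip{w_i}{W_aw_j}=\ip{t_i+\varepsilon_i}{w_j}$. For $i\ge j$, we have $\ip{t_i}{w_j}=0$. Therefore
\[
(W_a-T_a-T_a^\top)w_j=\varepsilon_j+\sum_{i<j}\ip{\varepsilon_i}{w_j}w_i .
\]
Bounding spectral norms by Frobenius norms, we obtain, at the end of the construction,
\begin{equation}\label{err}
\Xi^2:=\sum_a\|(W_a-T_a-T_a^\top)\Pi_{\mc Q_a}\|^2,\qquad\E\,\Xi^2\le\frac{Cq_0^2}q.
\end{equation}

\emph{The vectors $u_k$.} When the procedure stops, $\mc Q_a=\mc A_a$. Add $\mc U$ to $\mc E$ and call the result $\mc E_0$. Now continue the construction. Put $u_{-1}=0$ and $u_0=v_0$. For $k<k_1$, multiply $u_k$ by every $W_a$ and set
\[
u_{k+1}=m^{-1/2}\sum_aT_au_k .
\]
Since $u_k\in\mc Q_a$ from then on, later products do not change $T_au_k$. The maps $T_a$ are isometries on $\mc Q_a$, with ranges orthogonal to each other and to $v_0$. It follows that the $u_k$ are orthonormal and that $T_a^\top u_k=m^{-1/2}u_{k-1}$.

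The vectors $t$ created by the original procedure lie in $\mc E_0$, and all later ones are orthogonal to it. Hence
\[
\Pi_{\mc E_0}u_{k+1}=m^{-1/2}\sum_aT_a\Pi_{\mc A_a}u_k .
\]
Taking squared norms proves \eqref{step}.

\emph{Comparison with $v_k$.} By \eqref{err} and the Cauchy--Schwarz inequality,
\[
\|\ol Wu_k-u_{k+1}-u_{k-1}\|\le\Xi .
\]
Let $U_j$ be the Chebyshev polynomials of the second kind. Solving the recurrence gives
\[
v_k-u_k=\sum_{j<k}U_{k-1-j}(\ol W/2)(\ol Wu_j-u_{j+1}-u_{j-1}).
\]
We have $|U_j(x)|\le(j+1)e^{j\vartheta}$ for $|x|\le\cosh\vartheta$. On $\mc G$, we can take $\vartheta=1/k_1$, so $\|v_k-u_k\|\le3k_1^2\Xi$.

Finally, a GOE matrix satisfies $\Pr(\|W\|\ge2+t)\le2e^{-qt^2/4}$ \cite{DS}. This bound, \eqref{err}, and Markov's inequality show that, for the stated $q$, both $\mc G$ and $3k_1^2\Xi\le\gamma$ hold with probability at least $1-\gamma$.\qed

\end{document}
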